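# Generic finiteness of treatment calendars for anthracnose and other contracting systems, without periodicity or stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the impulsive reaction–diffusion model of anthracnose of Fotsa Mbogne and Thron over an infinite horizon. The inhibition pressure is bounded, and the weekly integrals of its spatial infimum are bounded away from zero. No periodicity, recurrence or stationarity of the weather is assumed.

We first consider treatments triggered by a threshold. For each such weather, and every threshold outside a set of Hausdorff dimension zero, all initial infections together produce only finitely many treatment calendars. We then minimize a discounted cost over a finite menu of mixed spraying and pruning treatments, with pruning subject to the threshold. Outside a set of thresholds, discount factors and plotwise prices of Hausdorff codimension at least one, only finitely many strategies are ever optimal. This codimension is sharp. For a given initial infection bounded away from zero, and all but a fraction $\varepsilon$ of a compact box of parameters, a forecast of $O(\log((n+2)/\varepsilon))$ weeks in week $n$ yields an exactly optimal strategy.

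The proofs apply to general time-dependent contractions of a bounded metric space. In that class, the probability that a uniformly random threshold is approached within $\varepsilon$ at a given late date is $O(\varepsilon^\gamma)$. For contraction factor $e^{-\kappa}$, the best exponent is $\gamma=2^{-(1+o(1))/\kappa}$ as $\kappa\to0$.

## I. Introduction

Coffee growers fight anthracnose by spraying fungicide and by removing infected twigs and fruit. Building on [2], Fotsa Mbogne and Thron [1] modelled both practices in one diffusion equation. In their model, pruning takes place at an inspection only if the infection has reached a threshold. They gave an algorithm for optimal pruning when the threshold is zero, and left the computation of mixed strategies open. They also noted that the climatic forcing should be regarded as almost periodic.

A positive threshold makes the dynamics discontinuous. Two almost identical infections may fall on opposite sides of it and be treated differently from then on. A near tie between two treatments has the same effect on optimal strategies. Can this go on forever, so that ever finer details of the initial infection affect the decisions? And how far ahead must the weather be known for today's decision to be right?

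When the environment does not change, the first question belongs to the theory of piecewise contractions. Asymptotic periodicity for almost every parameter was proved for planar families by Bruin and Deane [3], and on the interval by Nogueira, Pires and Rosales [4]. Topologically generic results in finite dimension are in [5], [6]. The closest work is that of Gaivão and Pires [7]. They give criteria for families of locally bi-Lipschitz piecewise contractions of a compact space, with an application to generic polyhedral partitions. These results concern the iteration of one map. On the second question, finite forecast horizons for discounted problems with discrete decisions are classical [8]. The difficulty is to bound them at all dates along an optimal trajectory.

We answer both questions for generic parameters and arbitrary time dependence, assuming uniform contraction, finitely many treatments per date and, for optimal control, discounting. The same finite list of parameters is used at every date, so no fresh randomness is available. The state space may be infinite-dimensional and the maps need not be injective.

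The plan of bounding the number of itineraries and then excluding parameters comes from the literature on piecewise contractions. Here there is no invariant shift space whose entropy could bound that number. We use instead an induction on time scales, in the spirit of multiscale analysis [9]. Its driving observation is that many calendars force many branchings, while each branching occurs for few parameters.

Section II describes the model and Section III reduces it to a sequence of contractions. Section IV proves the counting theorem. Section V treats threshold rules (Theorems 5 and 6), and Section VI treats optimal mixed strategies (Theorems 9 and 10). Section VII gives sharpness examples in the spatially-averaged model, and Section VIII discusses the scope of the results.

## II. System model

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain, normalized so that $|\Omega|=1$. Inspections take place at the dates $n\in\mathbb N$, and we call the unit of time a week. The inhibition rate $\theta$ of [1] satisfies

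$$\partial_t\theta=\alpha(t,x)\Big(1-\frac{\theta}{1-\sigma u(t,x)}\Big)+\operatorname{div}(A(t,x)\nabla\theta)\quad\text{on } ]n,n+1]\times\Omega, \tag{1}$$

$$\langle A\nabla\theta,\mathbf n\rangle=0\ \text{ on }\partial\Omega,\qquad \theta(n^+)=v_n\theta(n),\qquad\theta(0)=\rho. \tag{2}$$

The chemical control $u$, the pruning factors $v_n$ and the initial infection $\rho$ are measurable with values in $[0,1]$. We call the pair $(\alpha,A)$ the *weather*. We consider two ways of choosing the controls, both involving a threshold $s\in[0,1]$, written $\sigma^*$ in [1].

**Threshold rule.** For each week, two arbitrary pairs $(u,v_n)$ are prescribed. The first is used if $\|\theta(n)\|_{L^2}\ge s$, and the second otherwise. The sequence of choices is the *calendar*. Pulses are indexed here by their date, whereas [1] indexes them by their rank.

**Optimal mixed control.** The field is divided into plots $\Omega_1,\dots,\Omega_p$ of positive measure. Finite sets $\mathcal U,\mathcal V\subset[0,1]$ are given, with $1\in\mathcal V$. In week $n$ the grower chooses $u=u_{n,j}\in\mathcal U$ and $v_n=v_{n,j}\in\mathcal V$ on each $\Omega_j$. If $\|\theta(n)\|_{L^2}<s$, all $v_{n,j}$ must equal $1$. The cost is a discounted version of that in [1]:

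$$J=\sum_{n\ge0}\delta^n\Big[\int_n^{n+1}\!\!\int_\Omega\theta+\int_\Omega f_n\,\theta(n+1)+\sum_{j=1}^p\Big(\pi_ju_{n,j}|\Omega_j|+\pi_{p+j}(1-v_{n,j})\int_{\Omega_j}\theta(n)\Big)\Big]. \tag{3}$$

Here $0<\delta<1$, and $\pi_j,\pi_{p+j}\ge0$ are the prices of spraying and pruning on $\Omega_j$. The uniformly bounded functions $f_n$ represent losses at harvest dates.

## III. Well-posedness of the model

### A. The space-dependent model

Put $\underline\alpha(t)=\operatorname{ess\,inf}_x\alpha(t,x)$. We assume:

**(H1):** $0\le\sigma<1$, and $A$ is measurable, bounded and uniformly elliptic on bounded time intervals.

**(H2):** $\alpha$ is measurable, $0\le\alpha\le\bar\alpha$, and $\int_n^{n+1}\underline\alpha\,dt\ge\kappa>0$ for all $n$.

Throughout, $\lambda=e^{-\kappa}$.

**Proposition 1.** *Under (H1)–(H2), for given controls, (1)–(2) has a unique weak solution. It is $[0,1]$-valued and satisfies $\theta(n+1)\ge\vartheta_0:=\kappa e^{-\bar\alpha/(1-\sigma)}$. During a week in which two solutions receive the same controls, their $L^2$ distance does not increase, and over the whole week it is multiplied by at most $\lambda$.*

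*Proof.* On each week, (1) is a linear parabolic equation with bounded coefficients. Existence and uniqueness follow from the theorem of J.-L. Lions [10, Theorem 10.9], and testing with positive parts gives the comparison principle.

The constant $0$ is a subsolution and $1$ is a supersolution. The solution of $y'=\underline\alpha-\bar\alpha y/(1-\sigma)$, $y(n)=0$, is also a subsolution, and $y(n+1)\ge\vartheta_0$.

The difference $z$ of two solutions satisfies $\frac12\frac d{dt}\|z\|^2\le-\underline\alpha\|z\|^2$, and multiplication by $v_n$ does not increase its norm. ∎

### B. A general class of systems

Let $\mathcal A$ be an alphabet of $q\ge2$ letters. We use only the following structure.

**(H3):** $X$ is a metric space of diameter at most $1$, and the maps $F_{n,a}:X\to X$ ($n\in\mathbb N$, $a\in\mathcal A$) are $\lambda$-Lipschitz.

**(H4):** The sensors $h_n^1,\dots,h_n^m:X\to[0,1]$ are $1$-Lipschitz.

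A *trajectory driven by* a word $(a_n)$ on an interval of dates is a sequence with $x_{n+1}=F_{n,a_n}(x_n)$ and arbitrary first state. Two trajectories that have received the same last $k$ letters are within $\lambda^k$ of each other. We fix a base point $x_*\in X$.

For $s\in\mathbb R^m$, the *outcome* $b_n(x,s)\in\{0,1\}^m$ has $i$-th entry $1$ exactly when $h^i_n(x)\ge s_i$. A *threshold rule* is the case $\mathcal A=\{0,1\}^m$, $m\ge1$, with $a_n=b_n(x_n,s)$.

For optimal control we allow $m\ge0$, and nonempty sets $\mathcal A_n(b)\subset\mathcal A$ are given. A letter is *admissible* at $(n,x)$ if it belongs to $\mathcal A_n(b_n(x,s))$. A *strategy* is an infinite sequence of admissible letters, and its cost is $\sum\delta^n\ell_n(x_n,a_n)$. We assume:

**(H5):** $\ell_n=\ell_n^0+\sum_{i=1}^d\pi_i\ell_n^i$, where each $\ell^i_n$ is bounded by $L$ in absolute value and is $L$-Lipschitz in $x$. For all $n$ and $x$, and all distinct $a,a'\in\bigcup_b\mathcal A_n(b)$,
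$$\max_{1\le i\le d}|\ell^i_n(x,a)-\ell^i_n(x,a')|\ge1/L.$$

By Proposition 1, the anthracnose model satisfies (H3)–(H4) with $m=1$, $h_n=\|\cdot\|_{L^2}$ and
$$X=X_\vartheta:=\{\theta\in L^2(\Omega):\vartheta\le\theta\le1\},\qquad 0\le\vartheta\le\vartheta_0.$$
If $\vartheta>0$, the cost (3) satisfies (H5) with $d=2p$. Indeed, two distinct treatments differ in some $u_j$ or $v_j$, and $\int_{\Omega_j}\theta\ge\vartheta|\Omega_j|$.

Let $V_n(x)$ be the infimum of the cost from $(n,x)$, discounted to date $n$. Define the *regret* of an admissible letter by
$$g_n(x,a)=\ell_n(x,a)+\delta V_{n+1}(F_{n,a}x)-V_n(x).$$

**Proposition 2.** *Under (H3)–(H5), optimal strategies exist and regrets are nonnegative. Along an admissible word on $[n,n+k[$,*
$$\sum_{t=n}^{n+k-1}\delta^{t-n}\ell_t=V_n(x_n)+\sum_{t=n}^{n+k-1}\delta^{t-n}g_t-\delta^kV_{n+k}(x_{n+k}). \tag{4}$$
*A strategy is optimal if and only if all its regrets vanish.*

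*Proof.* The strategies from $(n,x)$ form a nonempty closed subset of the compact space of letter sequences, and the cost is continuous on it. Splitting off the first letter gives $\min_ag_n(x,a)=0$. Identity (4) telescopes. Since $V$ is bounded, letting $k\to\infty$ proves the last claim. ∎

The functions $V_n$ may be discontinuous. We use no regularity of them.

## IV. A counting theorem

Let $\Xi\subset\mathbb R^D$ be a compact box of parameters, with the supremum norm. We write $\operatorname{Leb}$ for normalized Lebesgue outer measure on $\Xi$. Fix $0<\zeta<1$, and let $\mathcal Q_k$ be the partition of $\Xi$ by the half-open dyadic cubes with side in $]\zeta^k/2,\zeta^k]$. These partitions are nested, and
$$\#\mathcal Q_k\le Ke^{Rk},\qquad R=D\log(1/\zeta),$$
for a constant $K$, which we may enlarge.

A *language* assigns a set of words $W_k(Q,I)\subset\mathcal A^I$ to each $k\ge1$, each $Q\in\mathcal Q_k$ and each finite interval $I\subset\mathbb N$. It must be hereditary: if $k'\ge k$, $Q'\subset Q$ and $I'\supset I$, then words of $W_{k'}(Q',I')$ restrict to words of $W_k(Q,I)$. We write $W_k(\xi,I)=W_k(Q,I)$ for $\xi\in Q$. No relation between an interval and its translates is assumed.

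A *fork of radius $k$ at date $n\ge k$* is a pair of words on $[n-k,n+k[$ that first differ at $n$. A parameter $\xi$ *has* this fork if both words lie in $W_k(\xi,[n-k,n+k[)$. Let $B_{n,k}$ be the set of parameters that have some fork of radius $k$ at $n$. It is a union of cells and decreases with $k$.

There are about $q^{3k}$ forks, so a union bound is of no use unless each is extremely unlikely. The next theorem shows that any exponential rate is enough.

**Theorem 3.** *Let $\mu$ be a Borel probability measure on $\Xi$. Suppose that, for some $c>0$, every fork of every radius $k$ satisfies*
$$\mu\{\xi:\xi\text{ has this fork}\}\le Ke^{-ck}. \tag{5}$$
*Then $\mu(B_{n,k})\le Ce^{-\gamma k}$ for all $n\ge k$, where $C,\gamma>0$ depend only on $q,K,R,c$.*

*Proof.* Fix $n\ge k$, and put $I_0=[n-k,n+k[$ and $M=\lceil2R/c\rceil$. Call $\xi$ *$(j,\beta)$-good* if
$$\#W_j(\xi,I)\le e^{\beta j}\quad\text{for every interval }I\subset I_0\text{ of length }j.$$
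This depends only on the cell of $\mathcal Q_j$ containing $\xi$. Every parameter is $(j,\log q)$-good.

Put $l=Mj$ and $Z=e^{\beta l}$. There are at most $Ke^{cl/2}$ cells in $\mathcal Q_j$. By heredity, a good cell has at most $Z$ words on each subinterval of $I_0$ of length $l$.

*Reduction step.* Suppose that $\beta\ge c/12$ and $cl\ge17$. We claim that, outside a set of measure at most $2kK^2e^{-cl/4}$, every $(j,\beta)$-good parameter is $(3l,\beta-c/144)$-good.

Fix $I\subset I_0$ of length $3l$. Call an ordered pair of words on $I$ *split* if the words first differ in the middle third of $I$. A split pair restricts to a fork of radius $l$. For a good cell $Q$, the set $W_j(Q,I)$ contains at most $Z^5$ split pairs.

Let $S(\xi)$ count the split pairs in $W_{3l}(\xi,I)$. Summing (5) over the good cells and their split pairs gives
$$\int_{\text{good}}S\,d\mu\le Ke^{cl/2}\cdot Z^5\cdot Ke^{-cl}.$$
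By Markov's inequality, $S(\xi)\le Z^5e^{-cl/4}$ for all good $\xi$ outside a set of measure at most $K^2e^{-cl/4}$.

Take such a $\xi$ and group the words of $W_{3l}(\xi,I)$ by their first third. There are at most $Z$ groups. A pair from the same group either is split or agrees on the first two thirds, and at most $Z^4$ pairs do the latter. By the Cauchy–Schwarz inequality,
$$\big(\#W_{3l}(\xi,I)\big)^2\le Z\big(Z^4+S(\xi)\big)\le2Z^6e^{-cl/12}\le Z^6e^{-cl/24}.$$
Thus $\#W_{3l}(\xi,I)\le e^{3l(\beta-c/144)}$. There are at most $2k$ choices of $I$, so the claim follows.

*Final step.* Suppose that $\beta\le c/12$ and $l\le k$. The words of a good cell form at most $Z^3\le e^{cl/4}$ forks of radius $l$ at $n$. Since $B_{n,k}\subset B_{n,l}$, the good parameters in $B_{n,k}$ have measure at most
$$Ke^{cl/2}\cdot e^{cl/4}\cdot Ke^{-cl}=K^2e^{-cl/4}.$$

*Iteration.* Let $N\ge0$ be the least integer with $\log q-Nc/144\le c/12$, and put $j_0=\lfloor k(3M)^{-N-1}\rfloor$. For large $k$, start from $(j_0,\log q)$ and apply $N$ reduction steps, then the final step. This gives
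$$\mu(B_{n,k})\le(2kN+1)K^2e^{-cj_0/4}.$$
Hence $\gamma=c(3M)^{-N-1}/5$ works, with $C$ enlarged to cover small $k$. ∎

Call a Borel probability measure $\mu$ on $\Xi$ *diffuse* if $\mu(U)\le C(\operatorname{diam}U)^{D-1+\eta}$ for all Borel sets $U$, with some $C$ and some $0<\eta\le1$. Normalized Lebesgue measure is diffuse with $\eta=1$. Covering a slab by cubes shows that a diffuse measure satisfies
$$\mu\{\xi:|\xi_i-z|\le\varepsilon\}\le C\varepsilon^\eta\qquad(z\in\mathbb R). \tag{6}$$

We use Frostman's lemma [11, Theorem 8.8] in the following form: a Borel subset of $\Xi$ of Hausdorff dimension greater than $D-1$ carries a diffuse measure.

**Proposition 4.** *Suppose that (5) holds for each diffuse $\mu$, with constants depending on $\mu$. For each $\xi$, let $\mathcal S(\xi)\subset\mathcal A^{\mathbb N}$ be a set whose restriction to $I$ lies in $W_k(\xi,I)$ for all $k$ and $I$. Then*
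$$\dim_H\{\xi:\mathcal S(\xi)\text{ is infinite}\}\le D-1,\qquad\operatorname{Leb}\{\#\mathcal S(\xi)>N\}\le CN^{-\gamma}.$$
*Here $C,\gamma>0$ depend only on $q$, $R$ and the constants in (5) for Lebesgue measure.*

*Proof.* If $\#\mathcal S(\xi)>q^k$, two of its elements first differ at a date $n\ge k$. Hence $\xi\in E_k:=\bigcup_{n\ge k}B_{n,n}$. By Theorem 3, $\mu(E_k)$ decays exponentially for every diffuse $\mu$. This proves the second claim. The Borel set $\bigcap_kE_k$ carries no diffuse measure, which proves the first. ∎

## V. Control with threshold rules

### A. Finitely many calendars

Let $\mathcal C(s)$ be the set of calendars that a threshold rule generates from all initial states. Define the *margin* at date $n$ by
$$\Delta_n(s)=\inf_{x_0\in X}\ \min_i|h_n^i(x_n)-s_i|,$$
where $x_n$ follows the rule with thresholds $s$.

**Theorem 5.** *Consider a threshold rule satisfying (H3)–(H4).*

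*(a) For all $s\in[0,1]^m$ outside a set of Hausdorff dimension at most $m-1$, the set $\mathcal C(s)$ is finite. There are then finitely many trajectories such that every trajectory of the rule stays within $\lambda^n$ of one of them at all dates $n$.*

*(b) There are $C,\gamma>0$, depending only on $m$ and $\lambda$, such that $\operatorname{Leb}\{\#\mathcal C(s)>N\}\le CN^{-\gamma}$ and*
$$\operatorname{Leb}\{s:\Delta_n(s)<\varepsilon\}\le C\varepsilon^\gamma\qquad\text{whenever }\lambda^n\le\varepsilon\le1. \tag{7}$$

*In particular, under (H1)–(H2), the anthracnose threshold rule has finitely many calendars for all thresholds outside a set of Hausdorff dimension zero.*

*Proof.* Take $\Xi=[0,1]^m$ and $\zeta=\lambda$. Let $W_k(Q,I)$ consist of the words $a$ that drive some trajectory with
$$a_t=b_t(x_t,s^{(t)}),\qquad\operatorname{dist}(s^{(t)},Q)\le\lambda^k\qquad(t\in I),$$
for suitable $s^{(t)}\in\mathbb R^m$. This is a language, and it contains all restrictions of calendars with thresholds in $Q$.

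Fix a fork of radius $k$ at $n$, whose two letters at date $n$ differ in entry $i$. Let $\bar x_n$ be the state reached from $x_*$ under its $k$ common letters. Suppose that $s$ has this fork. At date $n$, both witnessing states are within $\lambda^k$ of $\bar x_n$. One has $h_n^i\ge s_i-2\lambda^k$, and the other has $h^i_n<s_i+2\lambda^k$. Therefore
$$|s_i-h_n^i(\bar x_n)|\le3\lambda^k.$$

By (6), condition (5) holds for every diffuse measure, with $c=\eta\kappa$. Proposition 4 gives the claims about $\mathcal C(s)$. Choosing one trajectory for each calendar completes (a).

Suppose that $\Delta_n(s)<\lambda^k$ with $1\le k\le n$. On some trajectory, moving one threshold by $\lambda^k$ changes the letter at date $n$. Continuing both alternatives by the rule produces a fork. Thus
$$\{\Delta_n<\lambda^k\}\subset B_{n,k}, \tag{8}$$
and Theorem 3 gives (7). ∎

### B. The best exponent

If the state were independent of the threshold, one would expect $\gamma=1$ in (7). Feedback can make the exponent much smaller. Let $\gamma^*(\kappa)$ be the supremum of the numbers $\gamma$ such that every rule satisfying (H3)–(H4), with $m=1$ and $\lambda=e^{-\kappa}$, obeys (7) for some $C$.

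**Theorem 6.** *For every $\kappa>0$ we have $\gamma^*(\kappa)\le2^{-1/\kappa}$. As $\kappa\to0$,*
$$\gamma^*(\kappa)=2^{-(1+o(1))/\kappa}.$$

The upper bound uses a schedule from video broadcasting [12]. The lower bound uses a sliding-window entropy inequality, as in the optimality proof for harmonic broadcasting [13] and in [14]. It is also related to Tao's entropy decrement argument [15].

*Proof.* Put $\omega=(\log2)/\kappa$, so that $\lambda^\omega=1/2$ and $e^{-\omega}=2^{-1/\kappa}$.

*Upper bound.* We build a rule that learns the binary digits of its own threshold. Let $X$ be the space of binary sequences, with distance $\lambda^k$ when exactly the first $k$ letters agree. Let $F_{n,a}$ prepend the letter $a$. Then $x_t=(a_{t-1},a_{t-2},\dots)$, where the letters with negative index form the initial state.

Fix integers $N\ge1$ and $i_0\ge N/\omega$. Put $i_{r+1}=i_r+\lfloor\omega i_r/N\rfloor$ for $0\le r<N$. Assign the integers in $]i_r,i_{r+1}]$ cyclically to the dates $t\in\mathbb Z$ with $t\equiv r\pmod N$. If $\tau(i,t)$ is the last date before $t$ to which $i$ is assigned, then $t-\tau(i,t)\le\omega(i-1)$. At a date $t$ to which $j$ is assigned, set
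$$h_t(x_t)=2^{-j}+\sum_{i_0<i<j}2^{-i}(1-a_{\tau(i,t)}).$$
If two states share their first $k$ letters, only terms with $i>1+k/\omega$ can differ. These terms sum to at most $2^{-k/\omega}=\lambda^k$, so (H4) holds.

Let $s\in\,]0,2^{-i_0}[$ be non-dyadic. Suppose that $1-a_{\tau(i,t)}$ is the $i$-th binary digit of $s$ for all $i_0<i<j$. Then $1-a_t$ is its $j$-th digit, and $|h_t(x_t)-s|\le2^{-j}$. By induction on $j$, all digits up to $i_N$ are correct after a time independent of $s$ and of the initial state. Hence, at arbitrarily late dates $n$,
$$\operatorname{Leb}\{\Delta_n<2^{1-i_N}\}\ge2^{-i_0}.$$

Run these schedules one after another, each for long enough, with $i_0\to\infty$. For the resulting rule, (7) forces $\gamma\le\lim i_0/i_N=(1+\omega/N)^{-N}$. Letting $N\to\infty$ gives $\gamma^*\le e^{-\omega}$.

*Lower bound.* We use the language of Theorem 5, Lebesgue measure, and the notion of goodness from Theorem 3. Fix an integer $P\ge21$. We prove the following stronger reduction step.

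**Claim.** Let $\beta\ge\kappa P\log P$ and $\beta'=\beta-\kappa(\log P-3)$. If $j$ is large in terms of $P$ and $\kappa$, then every $(j,\beta)$-good threshold outside a set of measure at most $2kKe^{-\kappa j}$ is $(Pj,\beta')$-good.

Fix $I\subset I_0$ of length $Pj$ and a good cell $Q\in\mathcal Q_j$. It suffices to show that
$$E=\{s\in Q:\#W_{Pj}(s,I)>e^{\beta'Pj}\}$$
has measure at most $e^{-2\kappa j}$. Suppose that it does not.

Cut $I$ into $P$ blocks of length $j$. For $s\in E$ and a word in $W_{Pj}(s,I)$, let $\bar x$ be the trajectory that the word drives from $x_*$. Call block $i$ *active* if it contains a date $t$ with
$$|h_t(\bar x_t)-s|\le3\lambda^{(i-1)j}.$$
In an inactive block every letter equals $b_t(\bar x_t,s)$, so the block is determined by $s$ and the preceding blocks. Hence at most $Pe^{\beta(P-1)j}$ words have an inactive block. By the assumption on $\beta$, this number is at most $\frac12e^{\beta'Pj}$ for large $j$.

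Choose $S$ uniformly in $E$. Given $S$, choose $Y=(Y_1,\dots,Y_P)$ uniformly among the words of $W_{Pj}(S,I)$ whose blocks are all active. With $H$ denoting Shannon entropy,
$$H(Y_i)\le\beta j,\qquad H(Y\mid S)\ge\beta'Pj-\log2. \tag{9}$$

Let $S_r$ be the cell of $\mathcal Q_{rj}$ containing $S$, and let $S_0$ be constant. The density of $S$ is at most $e^{2\kappa j}$, so
$$H(S_r)\ge\kappa j\max(r-2,0). \tag{10}$$
For $1\le r<i\le P$, the blocks $Y_{i-r},\dots,Y_i$ determine $h_t(\bar x_t)$ within $\lambda^{rj}$ at each date of block $i$. That block is active, so $S$ lies within $4\lambda^{rj}$ of one of $j$ numbers determined by these blocks. Therefore
$$H(S_r\mid Y_{i-r},\dots,Y_i)\le\log(18j). \tag{11}$$

Take $Y_i$ constant for $i\notin[1,P]$. For a random variable $U$, put
$$\Phi_r(U)=\frac1r\sum_{i\in\mathbb Z}H(Y_{i-r+1},\dots,Y_i\mid U).$$
By the chain rule, $\Phi_r(U)$ is the average over $0\le e<r$ of the sums $\sum_iH(Y_i\mid Y_{i-e},\dots,Y_{i-1},U)$. These sums are nonincreasing in $e$, and each is at least $H(Y\mid U)$. Hence $\Phi_r(U)$ is nonincreasing in $r$ and is at least $H(Y\mid U)$.

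Put $w_r=(P-r)/(r+1)$. For $1\le r<P$, monotonicity and (11) give
$$\begin{aligned}\Phi_r(S_{r-1})-\Phi_{r+1}(S_r)&\ge\frac1{r+1}\sum_{i\in\mathbb Z}\mathrm I(S_r;Y_{i-r},\dots,Y_i\mid S_{r-1})\\&\ge w_r\big(H(S_r)-H(S_{r-1})-\log(18j)\big),\end{aligned}$$
where $\mathrm I$ is mutual information.

Sum over $r$. The left side telescopes and is bounded by (9). On the right, the weights decrease to $w_P=0$, so we can sum by parts and use (10). We obtain
$$\kappa Pj(\log P-3)+\log2\ \ge\ \kappa j\sum_{r=3}^{P-1}w_r-P^2\log(18j).$$
But $\sum_{r=3}^{P-1}w_r\ge P(\log(P/4)-1)\ge P(\log P-5/2)$. For large $j$ this is a contradiction, and the Claim is proved.

Now start from $(j_0,\log2)$ and apply the Claim as long as $\beta\ge\kappa P\log P$. This takes at most $\omega/(\log P-3)$ steps. Continue with the steps of Theorem 3, where $c=R=\kappa$ and $M=2$. The number of these further steps is bounded in terms of $P$ alone. Altogether the scale grows by a factor of at most
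$$\Pi=C_P\exp\Big(\frac{\omega\log P}{\log P-3}\Big),$$
where $C_P$ depends only on $P$.

Taking $j_0=\lfloor k/\Pi\rfloor$ gives $\operatorname{Leb}(B_{n,k})\le Cke^{-\kappa j_0/2}$. By (8), $\gamma^*\ge1/(3\Pi)$. Letting $\kappa\to0$ and then $P\to\infty$ completes the proof. ∎

## VI. Optimal control with mixed strategies

### A. Finitely many optimal strategies

The parameter is now $\xi=(s,\delta,\pi)$, and it ranges over
$$\Xi=[0,1]^m\times[\underline\delta,\bar\delta]\times[0,\bar\pi]^d,\qquad0<\underline\delta<\bar\delta<1.$$
Thus $D=m+d+1$. Put $\zeta=\max(\lambda,\bar\delta)$.

Let $W_k(Q,I)$ consist of the words for which there are a parameter in $Q$ and a trajectory along which every letter is admissible and has regret at most $\zeta^k$. This is a language. To verify (5), we need a standard estimate for power series.

**Lemma 7.** *Let $G(z)=\sum_{i\ge0} c_iz^i$ with $|c_i|\le2L$ and $|c_0|\ge1/L$. There are an integer $\nu\ge1$ and a constant $C$, depending only on $L$ and $\bar\delta$, such that for every $\tau>0$ the set $\{\delta\in[0,\bar\delta]:|G(\delta)|\le\tau\}$ is covered by $\nu$ intervals of length $C\tau^{1/\nu}$.*

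*Proof.* Choose $\bar\delta<r_1<r_2<1$. By Jensen's formula, the number of zeros $z_i$ of $G$ in $|z|\le r_1$, counted with multiplicity, has a uniform bound $\nu$.

The function $\tilde G=G/\prod(z-z_i)$ has no zero in that disc, and $|\tilde G(0)|\ge1/L$. The maximum principle on $|z|\le r_2$ gives a uniform bound $|\tilde G|\le C_1$. Harnack's inequality, applied to $\log(C_1/|\tilde G|)$, then gives $|\tilde G|\ge1/C_2$ on $|z|\le\bar\delta$. Hence
$$|G(\delta)|\ge C_2^{-1}\min\big(1,\operatorname{dist}(\delta,\{z_i\})\big)^\nu,$$
and the claim follows. ∎

**Lemma 8.** *Under (H3)–(H5), this language satisfies (5) for every diffuse $\mu$. The constants depend only on $\lambda,L,m,d,\Xi$ and $\mu$.*

*Proof.* Fix a fork $(y,y')$ of radius $k$ at $n$, and put $\varepsilon=\zeta^k$. Let $\bar x$ and $\bar x'$ be the trajectories driven by $y$ and $y'$ from $x_*$ at date $n-k$. Define
$$G(\delta,\pi)=\sum_{t=n}^{n+k-1}\delta^{t-n}\big[\ell_t(\bar x_t,y_t)-\ell_t(\bar x_t',y_t')\big]=G_0(\delta)+\sum_{i=1}^d\pi_iG_i(\delta).$$
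This function depends only on the fork, and its Lipschitz constant on $\Xi$ is bounded independently of the fork. The coefficients of each $G_i$ are bounded by $2L$. Since $\bar x_n=\bar x_n'$ and $y_n\ne y_n'$, (H5) gives an index $i\ge1$ with $|G_i(0)|\ge1/L$, unless no parameter has the fork. Fix this index.

First discard the parameters for which some $s_j$ is within $2\varepsilon$ of $h_t^j(\bar x_t)$ or of $h^j_t(\bar x'_t)$, for some $n\le t<n+k$. By (6), they have measure at most $Ck\varepsilon^\eta$.

Let $\xi$ be a remaining parameter that has the fork. Let $(\xi^1,x)$ and $(\xi^2,x')$ be the parameters and trajectories witnessing $y$ and $y'$. Both $\xi^1$ and $\xi^2$ are within $\varepsilon$ of $\xi$.

Let $x''$ be the trajectory driven by $y'$ from $x_{n-k}$, so that $x_n''=x_n$. For $n\le t<n+k$, both $x'_t$ and $x_t''$ are within $\varepsilon$ of $\bar x_t'$. Because $\xi$ was not discarded, the outcome of $x''_t$ under $\xi^1$ equals that of $x'_t$ under $\xi^2$. Hence the letters of $y'$ from date $n$ on are admissible from $x_n$ under $\xi^1$.

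Apply (4) under $\xi^1$. The cost of $y$ along $x$ on $[n,n+k[$ is at most $V_n(x_n)+C\varepsilon$. The cost of $y'$ along $x''$ is at least $V_n(x_n)-C\varepsilon$. Replacing $x,x'',\xi^1$ by $\bar x,\bar x',\xi$ changes these costs by at most $C\varepsilon$. So $G(\delta,\pi)\le C\varepsilon$, and by symmetry
$$|G(\delta,\pi)|\le C\varepsilon. \tag{12}$$

By Lemma 7 and (6), the parameters with $|G_i(\delta)|\le\varepsilon^{\eta/2}$ have measure at most $C\varepsilon^{\eta^2/(2\nu)}$.

It remains to consider the solutions of (12) with $|G_i(\delta)|>\varepsilon^{\eta/2}$. Divide the coordinates other than $\pi_i$ into $O(\varepsilon^{1-D})$ cubes of side $\varepsilon$. Two such solutions above the same cube have $\pi_i$-coordinates within $C\varepsilon^{1-\eta/2}$ of each other. These solutions are therefore covered by $C\varepsilon^{1-D-\eta/2}$ cubes of side $\varepsilon$, and they have measure at most $C\varepsilon^{\eta/2}$.

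All three bounds decay exponentially in $k$. ∎

Let $\mathcal O(\xi)$ be the set of strategies that are optimal from at least one initial state.

**Theorem 9.** *Under (H3)–(H5), the set $\mathcal O(\xi)$ is finite for all $\xi\in\Xi$ outside a set of Hausdorff dimension at most $D-1$. Moreover,*
$$\operatorname{Leb}\{\#\mathcal O(\xi)>N\}\le CN^{-\gamma},$$
*where $C,\gamma>0$ depend only on $q,\lambda,L,m,d,\Xi$.*

*In particular, under (H1)–(H2), the mixed control problem of Section II has only finitely many optimal strategies as $\rho$ ranges over all $[0,1]$-valued functions. This holds for all $(s,\delta,\pi)\in[0,1]\times\,]0,1[\,\times\mathbb R_+^{2p}$ outside a set of Hausdorff dimension at most $2p+1$.*

*Proof.* Optimal strategies have zero regrets, so Lemma 8 and Proposition 4 apply.

In the anthracnose model, every state at date $1$ lies in $X_{\vartheta_0}$, and the tail of an optimal strategy is optimal. Apply the general result from date $1$. The first letter multiplies the count by at most $q$. Finally, the parameter space is a countable union of boxes $\Xi$. ∎

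For a fixed sequence of treatments, (3) is affine in $\rho$. So, for these parameters, the value function on the infinite-dimensional space of initial infections has only finitely many affine pieces.

### B. Exact computation from short forecasts

The *rolling horizon procedure* with horizons $T_n$ works as follows. At date $n$, it minimizes the discounted cost of the next $T_n$ weeks over admissible words. It then applies the first letter of a minimizer.

**Theorem 10.** *Assume (H3)–(H5) and fix $x_0\in X$. There are $C,\gamma,\Lambda>0$, depending only on $q,\lambda,L,m,d,\Xi$, such that the following hold for $0<\varepsilon\le1$.*

*(a) Fix $n\ge0$. Consider the parameters for which two distinct admissible letters have regret at most $\varepsilon$ at date $n$ of some optimal trajectory from $x_0$. They form a set of measure at most $C\varepsilon^\gamma$. In particular, the optimal strategy from $x_0$ is unique for almost every $\xi$.*

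*(b) Let $T_n=\lceil\Lambda\log((n+2)/\varepsilon)\rceil$. For all $\xi$ outside a set of measure at most $\varepsilon$, the rolling horizon procedure produces an exactly optimal infinite strategy from $x_0$. Its first $n$ decisions require a number of exact evaluations of the maps, sensors and costs that is polynomial in $n/\varepsilon$.*

*Under (H1)–(H2), this applies to the anthracnose problem whenever $\rho\ge\vartheta>0$, with constants depending also on $\vartheta$.*

*Proof.* (a) We may assume $\varepsilon\le\zeta$. Let $k$ be the largest integer with $\zeta^k\ge\varepsilon$.

Insert $k$ artificial dates before date $0$. At these dates, one fixed letter is the only admissible one, all maps send $X$ to $x_0$, and the sensors and costs vanish. The extended system satisfies (H3)–(H5) with the same constants, and the regrets at the original dates are unchanged.

Take a parameter as in the statement, and continue each of the two letters by letters of zero regret. This gives a fork of radius $k$ at date $n+k$ of the extended system. Lemma 8 and Theorem 3 give the bound. Letting $\varepsilon\to0$ for each $n$ proves uniqueness.

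(b) Compare the minimizing word with a word of zero regrets in (4). This shows that the letter chosen at date $n$ has regret at most $C\bar\delta^{T_n}$.

Suppose that the first positive regret occurs at date $n$. The preceding letters begin an optimal strategy, and some other letter has zero regret at $n$. By (a), the parameters for which this happens have measure at most $C\bar\delta^{\gamma T_n}$. For $\Lambda$ large, these bounds sum over $n$ to at most $\varepsilon$.

Exhaustive search at date $n$ takes $O(T_nq^{T_n})$ evaluations, which is polynomial in $(n+2)/\varepsilon$. ∎

## VII. Examples in the spatially-averaged model

Suppose that $\alpha$ and the controls do not depend on $x$, and that $u=0$. Then $\Theta_n=\int_\Omega\theta(n)$ satisfies
$$1-\Theta_{n+1}=\lambda_n(1-v_n\Theta_n),\qquad\lambda_n=\exp\Big(-\int_n^{n+1}\alpha\,dt\Big).$$
If $\rho$ is constant, then also $\|\theta(n)\|_{L^2}=\Theta_n$.

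The first example shows that Theorem 5 has no analogue for packing dimension or for topological genericity.

**Proposition 11.** *Consider the rule that takes $v_n=1/4$ when the threshold is reached and $v_n=1$ otherwise. There is a weather with $1/8\le\lambda_n\le2/3$ for which $\mathcal C(s)$ is infinite on a dense $G_\delta$ subset of $[1/2,3/4]$.*

*Proof.* We use constant initial states. For even $n$, take $\lambda_n=1/8$. Then $\Theta_n\ge7/8$ at odd dates, so pruning takes place there. Index the rationals of $[1/2,3/4]$ by the odd dates, each rational occurring infinitely often.

Let $n$ be odd and let $s$ be its rational. For this threshold, the initial values that share a calendar up to date $n$ form an interval. On each such interval, $\Theta_0,\dots,\Theta_{n+1}$ are strictly increasing affine functions of the initial value. Choose an interior point of a nondegenerate interval, and put
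$$\lambda_n=\frac{1-s}{1-\Theta_n/4}\in[1/4,2/3],$$
with $\Theta_n$ evaluated at that point. Then $\Theta_{n+1}=s$ there, so the interval splits into two nondegenerate intervals at date $n+1$.

For each rational threshold, the number of nondegenerate intervals thus tends to infinity. At their interior points all comparisons so far are strict, so these finite calendars persist for nearby thresholds. Hence, for every $N$, the set $\{\#\mathcal C(s)\ge N\}$ contains a dense open subset of $[1/2,3/4]$. Baire's theorem completes the proof. ∎

**Proposition 12.** *The dimension bound of Theorem 9 is attained in the anthracnose model.*

*Proof.* Take $p=1$, $\mathcal U=\{0\}$, $\mathcal V=\{0,1\}$, $f_n=0$ and $\alpha\equiv\kappa$. Put $w=(1-\lambda)/\kappa$. The cost of week $n$ is
$$\pi_2(1-v_n)\Theta_n+wv_n\Theta_n+1-w.$$
If $\pi_2(1-\delta\lambda)=w$, this equals $\pi_2(\Theta_n-\delta\Theta_{n+1})$ plus a constant. The total cost then telescopes, so every strategy is optimal.

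If also $s\le1-\lambda$, both letters are admissible at every date $n\ge1$, and $\mathcal O(\xi)$ is uncountable. These conditions define a three-dimensional subset of the four-dimensional parameter space. ∎

## VIII. Discussion

For generic parameters, the initial infection affects the decisions only through a choice among finitely many calendars. This holds for threshold rules and for optimal mixed strategies with a positive threshold. The measure estimates are uniform over all weathers satisfying the hypotheses with the same constants.

Two special cases follow at once. If the data are periodic, the finite set of calendars is mapped into itself by the shift by one period, so every calendar is eventually periodic. A finite discounted horizon is obtained by allowing a single letter of zero cost after the last date, so our bounds do not depend on the length of the horizon.

The results have several limits.

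- The exceptional set depends on the weather. The construction in Proposition 11 can make any prescribed threshold in $[1/2,3/4]$ exceptional.
- The optimal control theorems require a finite menu and $\delta<1$. They do not settle the undiscounted problem of [1] with arbitrary measurable controls.
- The polynomial in Theorem 10 may have very large degree, and the count assumes exact weekly solves.
- Theorem 6 is sharp over the whole class (H3)–(H4). We do not know whether the diffusion equation itself admits a better exponent.
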